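# The Interaction Order of Effective Hamiltonians in Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete diffusion models generate data by reversing a process of random flips. A recent analysis of their dynamical regimes uses a high-temperature expansion to replace the noised distribution of $N$ Ising variables by a Boltzmann distribution with pair interactions. In this work, we determine how far this description can be improved by admitting interactions among more spins, with arbitrary couplings. Let $F\le1$ be the inverse temperature of the noise, and suppose that $a=NF^2\ge1$. For $\varepsilon\le1$ with $a/\varepsilon$ above an absolute constant, we prove that the least interaction order attaining Kullback–Leibler error $\varepsilon$ for every data distribution is, up to absolute constant factors,
$$\min\{N,\ a\log^2(a/\varepsilon)\}.$$
The density itself is well approximated by a polynomial of degree $O(a)$, but the Hamiltonian needs a further factor $\log^2a$ even at constant accuracy. This factor is forced by a uniformly random training set at its collapse time. For the balanced two-class Ising model at its speciation time, we show that the best error with $k$-body interactions lies between $e^{-C\sqrt k}$ and $Ce^{-c\sqrt k}$, for large $N$ and $1\le k\le cN$.

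*Keywords*: Discrete diffusion models, Effective Hamiltonian, Speciation, Collapse

## 1. Introduction

Diffusion models produce samples by running a noising process backward in time [1, 2]. Biroli, Bonnaire, de Bortoli and Mézard [3] identified two transitions in this backward process. At speciation a trajectory commits to a class, and at collapse it commits to one training sample. The theory of speciation was later extended to general class structures [4].

Takahashi, Takahashi and Kabashima [5] carried this picture over to Ising variables. They expand the logarithm of the noised distribution to second order in an inverse temperature $F$, and obtain the speciation time from the resulting pair Hamiltonian. For collapse they use a different description, the Random Energy Model (REM) [6]. This raises the question of whether a Hamiltonian with higher-order interactions could describe the whole process, and how high the order would have to be.

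Several lines of work come close to this question. Independent flips can destroy the Gibbs property of a lattice measure [7], and the loss of low-order structure under noise is an obstacle in the statistical theory of discrete diffusion [8]. The divergence from the family of $k$-body models is a standard measure of higher-order dependence [9, 10]. Maximal divergences from such families have been studied for unrestricted distributions [11], and classical approximation rates assume a bounded, smooth log-density [12]. The closest quantitative result that we know is due to Gatmiry, Kelner and Lee [13]; see also [14]. They approximate the score of a Gaussian mixture with clusters of radius $R$ by piecewise polynomials of degree $O\big((R^6+\log^3(1/\varepsilon))\log^4(1/\varepsilon)\big)$. The counterpart of $R^2$ here is $a=NF^2$. Their approximation is in mean square, which does not control a partition function.

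We show that the worst-case interaction order at Kullback–Leibler (KL) error $\varepsilon$ is of order $\min\{N,a\log^2(a/\varepsilon)\}$, provided that $F\le1\le a$, $\varepsilon\le1$ and $a/\varepsilon$ is large. The lower bound applies to every choice of couplings, so no resummation of the high-temperature series avoids it. At constant accuracy, the hard example is the training set of [5] with zero magnetization, at the collapse time predicted there. With $e^{\alpha N}$ samples, for any small fixed $\alpha>0$ and large $N$, it requires with high probability interactions among more than $N/36$ spins.

The proofs draw on several known ideas. The lower bound uses the REM at complex temperature [15], and its logarithm has the same origin as the one in the theory of fast decreasing polynomials [16]. The upper bound estimates powers of the noise generator through posterior samples, as in [13]. It combines this with a resolvent bound of Combes–Thomas type [17], and with a squaring device like that of Razborov [18] for making an approximation one-sided.

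Sec. 2 describes the model and lists the standard estimates that we use. Sec. 3 defines the interaction order and states the results. Sec. 4 proves the lower bounds (Secs. 4.1 and 4.2) and the upper bound (Sec. 4.3), and then combines them (Sec. 4.4). Two approximation lemmas are derived in the appendices.

## 2. Discrete diffusion models

Let $P_0$ be any distribution on $\{-1,1\}^N$, and let $U$ be the uniform distribution. The forward process takes $x\sim P_0$ to a configuration $y$ at time $t$ with probability $\prod_i(1+\Theta x_iy_i)/2$. Here $\Theta=\Theta_t\in(0,1)$ is the cumulative signal, and the noise schedule enters only through it. We set
$$F=\tanh^{-1}\Theta,\qquad a=NF^2 .$$
The noised distribution is $P_t=fU$, where
$$f(y)=\mathbb E_{x\sim P_0}\,\ell_x(y),\qquad \ell_x(y)=\frac{e^{Fx\cdot y}}{\cosh^NF}.\tag{1}$$
The KL divergence of $\ell_xU$ from $U$ is
$$I=N(F\Theta-\log\cosh F)=N\int_0^F\frac{u\,du}{\cosh^2u},$$
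so $a/5<I\le a/2$ when $F\le1$.

In the two-class model of [5], the spins are independent with mean $m$ in one class and $-m$ in the other. For equal class weights, the speciation criterion of [5] is $(N-1)m^2F^2=1$. For $p$ training samples with $m=0$, the collapse criterion is $\log p=I$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|_j$ is the norm of $L^j(U)$. We use the following standard estimates.

**(a) Hypercontractivity** [19, Chs. 9 and 10]. A polynomial $q$ of degree at most $k$ satisfies $\|q\|_j\le(j-1)^{k/2}\|q\|_2$ for $j\ge2$, and $\|q\|_2\le e^k\|q\|_1$. By interpolation, $\|q\|_{k/(k-1)}\le e^2\|q\|_1$ for $k\ge2$. For independent spins with a common mean in $[-1/2,1/2]$, the $L^2$ norm is at most $C^k$ times the $L^1$ norm.

**(b) Sums of spins** [20]. A centered sum of $N$ independent spins has $L^j$ norm at most $C\sqrt{jN}$, with $C=1$ under $U$. Also $\|f\|_j\le e^{ja/2}$, since $\cosh u\le e^{u^2/2}$.

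**(c) Bernstein's inequality** [20]. Let $Y_\mu$ be independent complex variables with $|Y_\mu|\le b$ and $\sum_\mu\mathbb E|Y_\mu|^2\le V$. For $j\ge2$, their centered sum has $L^j$ norm at most $C(\sqrt{jV}+jb)$.

**(d) Product functions.** Under a product measure, the orthogonal projection of $\prod_iG_i(y_i)$ onto degree at most $k$ has squared norm at most
$$2^k\prod_i\Big(|\mathbb EG_i|^2+\tfrac12\operatorname{Var}G_i\Big).$$
This follows by weighting the squared norm at degree $j$ with $2^{k-j}$.

**(e) Pinsker's inequality.** If $Q=e^HU$ is a probability distribution and $D_{\rm KL}(P_t\|Q)\le\varepsilon$, then
$$\mathbb E_{P_t}|\log f-H|\le\varepsilon+\sqrt{2\varepsilon}.$$
Indeed, $\mathbb E_{P_t}(H-\log f)_+$ is at most the total variation distance, which is at most $\sqrt{\varepsilon/2}$.

## 3. Effective Hamiltonians of discrete diffusion models

A *$k$-body Hamiltonian* is a real polynomial $H(y)=\sum_{|S|\le k}J_S\prod_{i\in S}y_i$. We absorb the sign and the temperature into the couplings, so its Boltzmann distribution is $Q_H=e^HU/\mathbb E_Ue^H$. The best error at order $k$ is
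$$D_k=\inf_{\deg H\le k}D_{\rm KL}(P_t\,\|\,Q_H).$$
The couplings may depend on $P_0$ and $F$ in any way. The Hamiltonian of [5] is one admissible choice for $k=2$.

The *interaction order* $k^*(N,F,\varepsilon)$ is the least $k$ such that $D_k\le\varepsilon$ for every $P_0$. It is at most $N$. It is nondecreasing in $F$, because additional noise can be absorbed into $P_0$.

**Theorem 1.** *Suppose that $F\le1$, $a\ge1$, $0<\varepsilon\le1$ and $a/\varepsilon\ge C$. Then*
$$c\min\Big\{N,\ a\log^2\frac a\varepsilon\Big\}\ \le\ k^*(N,F,\varepsilon)\ \le\ C\min\Big\{N,\ a\log^2\frac a\varepsilon\Big\}.$$

In particular, for fixed $\varepsilon$ and within this range, an order $o(N)$ suffices for all data if and only if $F\log N\to0$.

The lower bound comes from two examples. The first gives the factor $\log^2a$.

**Theorem 2.** *Suppose that $F\le1/10$, $a\ge C$ and $|\log p-I|\le\sqrt a$. Let $P_0$ be the empirical distribution of $p$ independent uniform points. With probability at least $1-2/a$,*
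$$D_k\ge c\sqrt a\qquad\text{for all }k\le\min\Big\{\frac N{36},\ \frac{a\log^2a}{200^2}\Big\}.$$

Here $a$ is of order $\log p$. At collapse the Hamiltonian therefore needs an order proportional to $\log p\,(\log\log p)^2$, until this reaches a constant fraction of $N$.

The second example gives the dependence on $\varepsilon$.

**Theorem 3.** *Suppose that $a\ge1$ and $C+\log a\le\xi\le1/(2F)$. There is a distribution $P_0$ with $D_k\ge e^{-21\xi}$ for all $k\le ca\xi^2$.*

The same estimates apply to the model for which the expansion of [5] was introduced.

**Corollary 4.** *Consider the two-class model with equal weights and fixed $m\in(0,1]$, at its speciation time $(N-1)m^2F^2=1$. For large $N$ and $1\le k\le cN$,*
$$e^{-C\sqrt k}\le D_k\le Ce^{-c\sqrt k}.$$

Thus a bounded order gives any prescribed accuracy at speciation. However, no fixed order becomes exact as $N\to\infty$, although $F\to0$.

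## 4. Theoretical analysis

### 4.1. The lower bound at the collapse time

We prove Theorem 2. The idea is to correlate a good Hamiltonian with the REM partition function at complex temperature. This correlation is bounded in a strip, and it is not small at one real point. If the Hamiltonian has low degree, the correlation is exponentially small at a moderate distance from the real axis. The maximum principle shows that these three properties are incompatible.

Let $k$ be the integer part of the minimum in Theorem 2. For large $a$ we have $a\le k\le a^2$ and $p\le e^a$. Denote the samples by $x^1,\dots,x^p$ and put $w_\mu=\ell_{x^\mu}/p$, so that $f=\sum_\mu w_\mu$. For every function $\varphi$,
$$\mathbb E\sum_\mu w_\mu\,\varphi(\log w_\mu)=\mathbb E\,\varphi(z),\qquad z=F\sum_i(\sigma_i-\Theta)+I-\log p,\tag{2}$$
where the $\sigma_i$ are independent spins of mean $\Theta$. The average on the left may be taken over $y\sim U$ with the data fixed, or over the data with $y$ fixed.

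The variable $z$ has mean in $[-\sqrt a,\sqrt a]$ and variance in $[0.99a,a]$. Since $N\ge a$, the Berry–Esseen theorem gives, for large $a$,
$$\Pr(z\le-4\log a)\ge\tfrac18,\qquad \Pr(\sqrt a\le z\le2\sqrt a)\ge c_0>0.\tag{3}$$

**The size of a good Hamiltonian.** Fix $y$. By Eqs. (2) and (3), the sum $\sum_\mu w_\mu\mathbf 1\{w_\mu\le a^{-4}\}$ has mean at least $1/8$ over the data. By (c) with $b=V=a^{-4}$, its centered $L^k$ norm is at most $C/a$. Hence $\Pr(f(y)<1/16)\le(C/a)^k$. By Markov's inequality, with probability at least $1-1/a$ the data satisfy
$$U(f<1/16)\le e^{-2k}/4.\tag{4}$$

Put $\varepsilon=c_1\sqrt a$, where $c_1\le1$ is chosen below and $a$ is large enough that $\varepsilon\ge1$. Let $\mathcal G$ be the event that Eq. (4) holds and $D_k<\varepsilon$. It suffices to derive a contradiction from $\Pr(\mathcal G)>1/a$.

For each data set in $\mathcal G$, choose a $k$-body $H$ with $\mathbb E_Ue^H=1$ and KL error at most $\varepsilon$. By (e), $\mathbb E_{P_t}|\log f-H|\le3\varepsilon$, and so
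$$\mathbb E_U\big[|H|;\,f\ge1/16\big]\le\log16+1+48\varepsilon .$$
By Eq. (4) and (a), the remaining configurations contribute at most $\|H\|_2e^{-k}/2\le\|H\|_1/2$. Thus $\|H\|_1\le C\varepsilon$. We now subtract from $H$ its mean under $U$, and obtain
$$\mathbb E_UH=0,\qquad\|H\|_1\le C\varepsilon,\qquad\mathbb E_{P_t}|\log f-H|\le C\varepsilon,\qquad\mathbb E_{P_t}|H|\le Ca.\tag{5}$$
The last bound uses $\mathbb E_{P_t}\log f\le\log\|f\|_2^2\le2a$ and $\mathbb E_{P_t}(\log f)_-\le1/e$.

Define the entire function
$$\Phi(\zeta)=\mathbb E\Big[\ \mathbb E_U\Big(H\sum_\mu w_\mu^\zeta\Big)\ \Big|\ \mathcal G\Big],\qquad\zeta=\beta+i\xi .$$
We estimate it in the strip $1/2\le\beta\le1$.

**A bound in the whole strip.** Let $0<\tau\le1$. For fixed $y$, the variables $w_\mu^\zeta\mathbf 1\{w_\mu\le\tau\}$ satisfy (c) with $b=\tau^\beta$ and $V=\tau^{2\beta-1}$. Their unconditional means do not depend on $y$, so subtracting these means does not change the correlation with $H$. Conditioning on $\mathcal G$ multiplies an $L^k$ norm by at most $a^{1/k}\le2$. Hölder's inequality over both the data and $y$, together with (a), gives
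$$\big|\text{contribution to }\Phi(\zeta)\text{ of the terms with }w_\mu\le\tau\big|\le C\varepsilon k\,\tau^{\beta-1/2}.\tag{6}$$
Take $\tau=1$. The other terms have total modulus at most $f$, so Eq. (5) yields
$$|\Phi(\zeta)|\le Ck^2\qquad(1/2\le\beta\le1).\tag{7}$$

**The value at a real point.** Take $\zeta_0=1-a^{-1/2}$ and $\tau=e^{-\sqrt a}$. The right side of Eq. (6) is then at most $1$. The remaining sum $Z=\sum_\mu w_\mu^{\zeta_0}\mathbf 1\{w_\mu>\tau\}$ satisfies $0\le Z\le ef$. Since $f\ge w_\mu$ for each $\mu$, Eqs. (5), (2) and (3) give
$$\begin{aligned}\mathbb E_U[HZ]&\ge\mathbb E_U[Z(\log f)_+]-1-C\varepsilon\\&\ge\mathbb E\big[z_+e^{-z/\sqrt a}\big]-1-C\varepsilon\ \ge\ c_0e^{-2}\sqrt a-1-C\varepsilon .\end{aligned}$$
The constants here do not depend on $c_1$. Choosing $c_1$ small and then $a$ large, we obtain
$$\Phi(\zeta_0)\ge1.\tag{8}$$

**Decay away from the real axis.** Let $|\xi|=X:=6\sqrt{k/a}$. Then $FX=6\sqrt{k/N}\le1$, and
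$$|\cosh\zeta F|^2+\tfrac12|\sinh\zeta F|^2=1+\tfrac32\sinh^2\beta F-\tfrac12\sin^2XF\le e^{2F^2-X^2F^2/3}.$$
The function $w_\mu^\zeta$ is $e^{\zeta Fx^\mu\cdot y}$ times a constant of modulus at most one. By (d), its projection onto degree at most $k$ has squared norm at most $2^ke^{2a-12k}\le e^{-9k}$. Using $p\le e^k$ and $\|H\|_2\le C\varepsilon e^k$, we find
$$|\Phi(\beta\pm iX)|\le C\varepsilon e^{-5k/2}\le e^{-2k}.\tag{9}$$

**The maximum principle.** By Eqs. (7) and (9), the inequality
$$\log|\Phi(\beta+i\xi)|\le\log(Ck^2)-2k\,\sin\big(2\pi(1-\beta)\big)\frac{\cosh2\pi\xi}{\cosh2\pi X}$$
holds on the boundary of the rectangle $1/2\le\beta\le1$, $|\xi|\le X$. The left side is subharmonic and the right side is harmonic, so it also holds inside. At $\zeta_0$, Eq. (8) gives, for large $a$,
$$e^{2\pi X}\ge\frac{8k}{\sqrt a\,\log(Ck^2)}\ge a^{1/3}.$$
Our choice of $k$, however, gives $2\pi X\le(12\pi/200)\log a<\frac15\log a$. This contradiction proves Theorem 2. ∎

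### 4.2. The lower bound at high accuracy

Where two components of a mixture compete, the log-density has the shape $\log(1+e^z)$. The following lemma, derived in Appendix A, limits how well polynomials approximate this shape.

**Lemma 5.** *Let $\sigma_1,\dots,\sigma_N$ be independent spins of mean $\kappa$, with $|\kappa|\le1/2$, and let $z=b\sum_i(\sigma_i-\kappa)$ with $b>0$. Suppose that $V=Nb^2\ge1$ and $C+\log V\le\xi\le1/(2b)$. Then every polynomial $q(\sigma)$ of degree at most $cV\xi^2$ satisfies*
$$\mathbb E\,|\log(1+e^z)-q|\ge e^{-4\xi}.$$

To prove Theorem 3, let $p=\lceil e^{I-5\xi}\rceil$ and take
$$P_0=\frac{U+e^{-I}\sum_{\mu=1}^p\delta_{x^\mu}}{1+pe^{-I}},\qquad\text{so that}\qquad f\propto1+\sum_\mu w_\mu,\quad w_\mu=e^{-I}\ell_{x^\mu}.$$
Let $\mathbb E'$ denote the average over a uniform index $\mu$ and $y\sim\ell_{x^\mu}U$. Given $\mu$, the variable $\log w_\mu$ is the $z$ of Lemma 5, with $\sigma_i=x_i^\mu y_i$, $b=F$ and $\kappa=\Theta$. Moreover,
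$$0\le\log\Big(1+\sum_\nu w_\nu\Big)-\log(1+w_\mu)\le\sum_{\nu\ne\mu}w_\nu .$$
For independent uniform points $x^\nu$, the right side has mean $(p-1)e^{-I}\le e^{-5\xi}$. We fix points for which its $\mathbb E'$-average is at most $e^{-5\xi}$. Lemma 5 then gives
$$\mathbb E'|\log f-H|\ge e^{-4\xi}-e^{-5\xi}$$
for every $H$ of degree at most $ca\xi^2$.

The law of $y$ under $\mathbb E'$ is a component of $P_t$ with weight $pe^{-I}/(1+pe^{-I})\ge e^{-5\xi}/2$. Hence $\mathbb E_{P_t}|\log f-H|\ge e^{-10\xi}$. By (e), the KL error is at least $e^{-20\xi}/9\ge e^{-21\xi}$. ∎

### 4.3. The construction of the Hamiltonian

We next prove that
$$k^*(N,F,\varepsilon)\le Ca\log^2(2a/\varepsilon)\qquad(a\ge1,\ 0<\varepsilon\le1).\tag{10}$$
Approximating $\log f$ on average is not enough, because a rare large value of $H$ can dominate the partition function. We therefore construct $H$ with a pointwise upper bound. The input is a polynomial approximation of a reciprocal, derived in Appendix B.

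**Lemma 6.** *There is an absolute constant $C_1\ge10$ with the following property. Let $a\ge1$, let $r\ge\max\{2,\log a\}$ be an integer, and suppose that $d=\lceil C_1^2ar^2\rceil\le N$. For $e^{-d}\le s\le e^d$ there is a real polynomial $q_s$ of degree at most $d$, depending continuously on $s$, such that*
$$\mathbb E_U\Big[(s+f)\big(1-(s+f)q_s\big)^2\Big]\le2e^{-2r},\qquad\|q_s\|_8\le e^{3d}.$$

Take $r=\lceil2\log(Ca/\varepsilon)\rceil$. If $d>N$, Eq. (10) follows from $k^*\le N$. Otherwise define, for $\tau\ge0$,
$$G(y,\tau)=-r+\int_{e^{-r}}^{e^d}\tau\big(2q_s(y)-(s+\tau)q_s(y)^2\big)\frac{ds}s .$$
This is a polynomial of degree at most $2$ in $\tau$ and at most $2d$ in $y$. Completing the square gives
$$G(y,\tau)=\log\frac{e^{-r}+\tau}{1+e^{-d}\tau}-\int_{e^{-r}}^{e^d}\frac{\tau}{s+\tau}\big(1-(s+\tau)q_s\big)^2\frac{ds}s\ \le\ \log(e^{-r}+\tau).\tag{11}$$
We have $f^2/(s+f)\le s+f$ and $\int ds/s\le2d$. Lemma 6 and (b) therefore give
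$$\mathbb E_{P_t}\big[\log f-G(y,f)\big]\le e^{2a-d}+4de^{-2r}.\tag{12}$$

It remains to replace $f$ by a polynomial. Let $\tilde f$ be obtained from Eq. (1) by replacing the exponential with its Taylor polynomial of even degree $n\ge4e^4a$. This Taylor polynomial is positive on the real line, and all moments of $x\cdot y$ under $U$ are nonnegative. Thus $\tilde f>0$ and $\mathbb E_U\tilde f\le1$. By (b),
$$\|f-\tilde f\|_4\le\sum_{j>n}\frac{(4ja)^{j/2}}{j!}\le e^{-n}.\tag{13}$$
In particular, degree $O(a)$ suffices for the density itself.

Set $H(y)=G(y,\tilde f(y))$. Eq. (11) bounds its partition function by $\mathbb E_Ue^H\le1+e^{-r}$. Also,
$$|G(y,f)-H|\le|f-\tilde f|\int_{e^{-r}}^{e^d}\big(2|q_s|+(s+f+\tilde f)q_s^2\big)\frac{ds}s .$$
Hölder's inequality with four $L^4$ factors gives $\mathbb E_{P_t}|G(y,f)-H|\le e^{Cd-n}$. We take $n$ to be a large constant multiple of $d$, so that this is at most $e^{-d}$. Together with Eq. (12) and $d\le2C_1^2r^2e^r$, we obtain
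$$D_{\rm KL}(P_t\|Q_H)\le e^{2a-d}+4de^{-2r}+e^{-d}+e^{-r}\le Ce^{-r/2}\le\varepsilon .$$
The degree of $H$ is at most $2n+2d\le Car^2$. This proves Eq. (10). ∎

### 4.4. The interaction order and the speciation time

*Proof of Theorem 1.* The upper bound follows from Eq. (10) and $k^*\le N$. For the lower bound, put $T=\log(a/\varepsilon)$.

A point mass has $D_0=I>a/5\ge\varepsilon$, so $k^*\ge1$. We may therefore assume that both $N$ and $aT^2$ exceed a large constant. If $F>1/10$, monotonicity and Theorem 2 at $F=1/10$ give $k^*\ge cN$. Now let $F\le1/10$, and let $C'$ be a large constant.

If $T\le C'(1+\log a)$, then $a$ is large and Theorem 2 gives the claim.

If $T>C'(1+\log a)$, put $\xi=\min\{T/22,\,1/(2F)\}$. Then $e^{-21\xi}>ae^{-T}=\varepsilon$. When $\xi\ge C+\log a$, Theorem 3 gives $k^*\ge c\min\{aT^2,N\}$. Otherwise $1/(2F)<C+\log a$, which means $N<4a(C+\log a)^2$. In that case $a$ is large, and Theorem 2 gives $k^*\ge cN$. ∎

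*Proof of Corollary 4.* Put $F'=\tanh^{-1}(m\Theta)$, so that $NF'^2\to1$. The distribution $P_t$ is the noised law, at inverse temperature $F'$, of the two points $\pm(1,\dots,1)$. Monotonicity and Eq. (10) with $a=2$ give the upper bound, where for bounded $k$ we use $D_0\le1$.

For the lower bound, note that $f=\cosh(F'\sum_iy_i)/\cosh^NF'\ge1/2$ for large $N$. Up to an affine function, $\log f$ equals $\log(1+e^z)$ with $z=2F'\sum_iy_i$. Apply Lemma 5 with $\kappa=0$, $b=2F'$ and $\xi=C\sqrt k$, which is allowed when $1\le k\le cN$. It gives $\mathbb E_{P_t}|\log f-H|\ge e^{-4\xi}/2$ for every $k$-body $H$, and (e) completes the proof. ∎

## 5. Summary

We determined, up to constant factors and in the range of Theorem 1, the interaction order needed to describe noised Ising data by a Boltzmann distribution. For the balanced two-class model at speciation, the best error decays as a stretched exponential in the order. At the collapse of a uniformly random training set, the required order exceeds the scale $NF^2$ by a squared logarithm, until it becomes proportional to $N$. At constant accuracy, no data distribution requires a larger order of magnitude.

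These results concern the total KL divergence, and they do not contradict the transition times predicted in [5]. We have not optimized the constants, and the threshold on $a$ in Theorem 2 is very large. Our couplings are not those of the truncated high-temperature series. The accuracy of that particular series, the leading constant in Theorem 1, and the case of more than two categories are not addressed here.

## Appendix A. The derivation of Lemma 5

We may assume that degree one is allowed, so we can replace $\log(1+e^z)$ by
$$g(z)=\log\cosh\frac z2=\int_{\mathbb R}(1-\cos\omega z)K(\omega)\,d\omega,\qquad K(\omega)=\frac1{2\omega\sinh\pi\omega}.$$
This formula follows by integrating twice the Fourier representation of $g''=1/(4\cosh^2(z/2))$. We test both $g$ and $q$ against $e^{i\xi z}$.

The characteristic function $\chi(u)=\mathbb Ee^{iuz}$ satisfies
$$|\chi(u)|=\big(1-(1-\kappa^2)\sin^2bu\big)^{N/2}\le e^{-Vu^2/7}\qquad\text{for }|u|\le\frac\pi{2b}.$$
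Let $J=\mathbb E[g(z)e^{i\xi z}]$. For $|\omega|\le1$ we have $K(\omega)\le\omega^{-2}$ and
$$\big|\mathbb E[(1-\cos\omega z)e^{i\xi z}]\big|\le\min\big\{V\omega^2,\ 2e^{-V(\xi-1)^2/7}\big\}.$$
These frequencies contribute $O(\sqrt Ve^{-V(\xi-1)^2/14})$ to $J$. The term $\chi(\xi)\int_{|\omega|>1}K$ obeys the same bound. Hence
$$-J=\int_{|\xi-u|>1}K(\xi-u)\chi(u)\,du+O(e^{-\xi^2/20}).\tag{A.1}$$

Since $\pi/(2b)\ge3\xi$, the range $|u|>\pi/(2b)$ contributes $O(e^{-2\pi\xi})$. On the remaining range, $K(\xi-u)/K(\xi)\le Ce^{5|u|}$, and this ratio tends to $e^{\pi u}$ locally uniformly as $\xi\to\infty$.

Substitute $u=\tau/\sqrt V$. As $N\ge4\xi^2$, we have $\chi(\tau/\sqrt V)-e^{-(1-\kappa^2)\tau^2/2}\to0$ uniformly in the parameters. Dominated convergence, with majorant $Ce^{5|\tau|-\tau^2/7}$, shows that the remaining range contributes
$$\frac{K(\xi)}{\sqrt V}\Big(\int_{\mathbb R}e^{\pi\tau/\sqrt V-(1-\kappa^2)\tau^2/2}\,d\tau+o(1)\Big),$$
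uniformly as $\xi\to\infty$. The integral is at least $\sqrt{2\pi}$. Since $V\le e^\xi$, the prefactor is at least $e^{-(\pi+1/2)\xi}/\xi$. Thus $|J|\ge2e^{-4\xi}$ when the constant $C$ of the lemma is large.

Suppose now that $q$ has degree $k\le cV\xi^2$ and $\mathbb E|g-q|<e^{-4\xi}$. Since $0\le g\le|z|/2$, estimate (a) gives $(\mathbb Eq^2)^{1/2}\le2C^k\sqrt V$. The function $e^{i\xi z}$ is a product of factors of modulus one, each with variance $(1-\kappa^2)\sin^2b\xi\ge b^2\xi^2/2$. By (d),
$$|\mathbb E[qe^{i\xi z}]|\le2\sqrt V\,(2C)^ke^{-V\xi^2/8}\le e^{-4\xi}$$
for small $c$ and large $\xi$. It follows that $|J|<2e^{-4\xi}$, a contradiction. ∎

## Appendix B. The derivation of Lemma 6

Write $v=s+f$ and $u=1/v$. Let $y^i$ be $y$ with spin $i$ flipped, and define
$$L_ig(y)=\frac{g(y)-g(y^i)}2,\qquad L=\sum_iL_i .$$
The operator $L$ multiplies each multilinear monomial by its degree. With $(\lambda)_r=\lambda(\lambda-1)\cdots(\lambda-r+1)$, it follows that
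$$(L)_r=r!\sum_{|S|=r}\prod_{i\in S}L_i .$$
The assumption $d\le N$ gives $Fr\le1/C_1\le1/5$.

### B.1. High derivatives of the reciprocal

We first show that $u_r=(L)_ru$ satisfies
$$\big(\mathbb E_U[v^3u_r^2]\big)^{1/2}\le A:=(C_2ar^2)^r,\tag{B.1}$$
where $C_2$ is absolute and does not depend on $C_1$.

Fix $y$, and let $\langle\cdot\rangle$ be the posterior average over $x$ given $y$. For $b\in\{0,1\}^N$, let $y^b$ be $y$ with the spins in the support of $b$ flipped. Then
$$M(b):=\frac{f(y^b)}{f(y)}=\Big\langle e^{-2F\sum_ib_ix_iy_i}\Big\rangle .$$
For a function $g$ of $b$, put
$$\mathcal Dg=r!\,2^{-r}\sum_{|S|=r}\ \sum_{\operatorname{supp}b\subseteq S}(-1)^{|b|}g(b),$$
so that $u_r(y)=\mathcal D[u(y^b)]$. Only vectors with $|b|\le r$ occur, and for these $|M-1|\le e^{2/5}-1<1/2$.

With $\rho=f(y)/v(y)\le1$, we have $v(y)u(y^b)=\sum_{n\ge0}(-\rho)^n(M-1)^n$. Since $\mathcal D1=0$,
$$|vu_r|\le\rho\sum_{n\ge1}|\mathcal D(M-1)^n| .$$
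Now $v\rho^2\le f$ and $\sum_n2^{-n}(n+r)^{2r}\le(Cr)^{2r}$. Eq. (B.1) therefore follows from
$$\|\mathcal D(M-1)^n\|_{L^2(P_t)}\le2^{-n}\big(Ca(n+r)^2\big)^r.\tag{B.2}$$

For $n>1/F$, Eq. (B.2) holds because $|\mathcal D(M-1)^n|\le N^r2^{-n}$ and $N\le an^2$.

For $n\le1/F$, we use
$$e^\gamma-1=\frac1{2\pi i}\oint_{|z|=3}\frac{e^{z\gamma}\,dz}{z(z-1)},$$
where the integrating measure has total variation at most $1/2$. Take independent posterior samples $x^1,\dots,x^n$. Then $(M-1)^n$ is the posterior average of an integral, of total variation at most $2^{-n}$, of functions $e^{\sum_ib_i\gamma_i}$ with
$$\gamma_i=-2Fy_i\sum_{l=1}^nz_lx_i^l,\qquad|\gamma_i|\le6nF\le6 .$$

On such a function, $\mathcal D$ equals $r!\,2^{-r}$ times the coefficient of $\lambda^r$ in $\prod_i(1+\lambda h_i)$, where $h_i=1-e^{\gamma_i}$. From $|h_i|\le CnF$ and $|h_i+\gamma_i|\le Cn^2F^2$, we get
$$\Big|\sum_ih_i\Big|+\Big(r\sum_i|h_i|^2\Big)^{1/2}\le B:=C\Big(F\sum_l|x^l\cdot y|+an^2+n\sqrt{ra}\Big).$$
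Since $|1+h|\le e^{\operatorname{Re}h+|h|^2/2}$, the product has modulus at most $e^{3r/2}$ on the circle $|\lambda|=r/B$. Cauchy's estimate gives
$$|\mathcal D(M-1)^n|\le2^{-n}\big\langle(3B)^r\big\rangle .$$

When $y\sim P_t$, each pair $(x^l,y)$ has the law of a data point and its noised version. Thus $x^l\cdot y$ is a sum of $N$ independent spins of mean $\Theta\le F$. By (b), the $L^{2r}$ norm of $B$ is at most $Ca(n+r)^2$. This proves Eq. (B.2).

### B.2. The resolvent in a weighted space

Let $W=\min\{v,e^{12d}\}^3$, and let $\|\cdot\|_W$ be the norm of the complex space $L^2(WU)$. We claim that
$$\|(L-a\omega^2)^{-1}g\|_W\le\|g\|_W\qquad\text{whenever }|\operatorname{Im}\omega|\ge7.\tag{B.3}$$

One flip changes $v$ by a factor of at most $e^{2F}$. As $F\le1/5$, this gives $|L_iW|\le6F\min\{W(y),W(y^i)\}$. Let $\|g\|_W=1$, and write $E_i=1-L_i$ for the average over spin $i$. Then
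$$\mathbb E_U[W\bar g\,Lg]=\sum_i\mathbb E_U\big[W|L_ig|^2\big]+\sum_i\mathbb E_U\big[(L_iW)(L_ig)\,\overline{E_ig}\,\big],$$
because $(L_ig)\overline{E_ig}$ is odd in $y_i$.

Write the first sum as $a\tau^2$ with $\tau\ge0$. Jensen's inequality gives $\mathbb E_U[\min\{W(y),W(y^i)\}|E_ig|^2]\le1$. By Cauchy–Schwarz, the second sum has modulus at most $6F\sqrt N\sqrt{a\tau^2}=6a\tau$. Hence
$$\|(L-a\omega^2)g\|_W\ge a\big(|\tau-\omega||\tau+\omega|-6\tau\big)\ge a\big(7\max\{\tau,7\}-6\tau\big)\ge1,$$
which proves Eq. (B.3).

### B.3. The polynomial approximation

Let $q=q_s$ be the orthogonal projection of $u$ in $L^2(WU)$ onto degree at most $d$. It is real and depends continuously on $s$. Put $\delta=\|u-q\|_W$. We show that $\delta\le e^{-r}$, and may assume that $\delta>0$.

The function $h=W(u-q)$ has no monomials of degree at most $d$, and $\mathbb E_U[hu]=\delta^2$. Denoting monomial coefficients by hats, define
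$$R(\lambda)=\sum_{|S|>d}\frac{\hat h(S)\,\hat u_r(S)}{|S|-\lambda}.$$
Off the spectrum of $L$, this equals $\mathbb E_U[h(L-\lambda)^{-1}u_r]$. By Eqs. (B.1) and (B.3),
$$|R(a\omega^2)|\le\delta A\qquad\text{for }|\operatorname{Im}\omega|\ge7 .\tag{B.4}$$
For $\operatorname{Re}\lambda\le d$, the function $R$ is analytic. Since $e^{-3d}\le W\le e^{36d}$, it satisfies there the crude bound
$$|R(\lambda)|\le\|h\|_2\|u_r\|_2\le e^{20d}\delta A .$$

Put $X=\sqrt{d/a}\ge C_1r$. The maximum principle on the rectangle $|\operatorname{Re}\omega|\le X$, $|\operatorname{Im}\omega|\le7$ gives
$$\log\frac{|R(a\omega^2)|}{\delta A}\le40d\,\cos\Big(\frac{\operatorname{Im}\omega}7\Big)\frac{\cosh(\operatorname{Re}\omega/7)}{\cosh(X/7)} .$$
For $|\operatorname{Re}\omega|\le X/2$, the right side is at most $80de^{-X/14}$. The condition $r\ge\log a$ gives $d\le X^2e^{X/C_1}$, so this is at most $1$ when $C_1$ is large. Combining this with Eq. (B.4), we have $|R|\le e\delta A$ on the whole circle $|\lambda|=d/4$.

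We have $\hat u_r(S)=(|S|)_r\hat u(S)$ and $r\le d/8$. Evaluating residues outside the circle gives
$$\delta^2=\sum_{|S|>d}\frac{\hat h(S)\hat u_r(S)}{(|S|)_r}=\frac1{2\pi i}\oint_{|\lambda|=d/4}\frac{R(\lambda)}{(\lambda)_r}\,d\lambda .$$
Consequently,
$$\delta\le dA\,(8/d)^r\le d\,(8C_2/C_1^2)^r\le e^{-r}.$$
The last step holds for large $C_1$, because $r\ge2$ and $d\le2C_1^2r^2e^r$.

Finally, we remove the truncation in $W$. We have $\|q\|_2\le\|u\|_2+e^{3d/2}\delta\le2e^{3d/2}$, so (a) gives $\|q\|_8\le e^{3d}$. By (b), $\|v\|_8\le2e^d$. Therefore
$$\mathbb E_U\big[v^3(u-q)^2;\ v>e^{12d}\big]\le e^{-12d}\|v\|_8^4\,\|u-q\|_4^2\le64e^{-2d}\le e^{-2r}.$$
The remaining configurations contribute at most $\delta^2\le e^{-2r}$. Since $v^3(u-q)^2=v(1-vq)^2$, Lemma 6 follows. ∎
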